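# The Price of the Weak Secant Condition: Sharp Noise-Free Rates for Apollo in Terms of the Block Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the diagonal quasi-Newton method Apollo (Ma, 2020) is guaranteed to approach a stationary point when its gradients are exact. In $T$ iterations, gradient descent reduces the squared gradient norm to $O(1/T)$. We prove that on a parameter block of size $n\ge2$, with any fixed momentum and the best non-increasing stepsize schedule, the worst-case rate of Apollo is $\Theta(n^{3/8}/\sqrt T)$ on smooth nonconvex functions. On separable functions, for which a diagonal Hessian model is appropriate, it is $\Theta(n^{1/4}/\sqrt T)$. The lower bounds require $T$ to exceed a fixed power of $n$, and the damping constant $\epsilon$ to be polynomially small relative to the scale of the objective. Under these conditions, removing all noise does not improve the exponent of $T$ in the published stochastic guarantee. The slowdown comes from the weak secant update itself, which can be driven to report large curvature that the function does not have.

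## 1 Introduction

Diagonal quasi-Newton methods promise curvature information at the cost of a first-order method. Apollo (Ma, 2020) is a representative designed for neural networks. In each block of parameters it makes the smallest change to a diagonal matrix that satisfies one scalar equation, the weak secant condition (Dennis and Wolkowicz, 1993; Zhu et al., 1999). It then divides the momentum by the rectified absolute value of that matrix.

Theorem 3 of Ma (2020) bounds the squared gradient norm by $O(\log T/\sqrt T)$ on smooth nonconvex stochastic problems, with constants that grow with the dimension. It assumes boundedness and monotonicity properties of the preconditioner that the algorithm does not enforce. One might expect a much better rate in the most favorable setting, where there is no noise, the Hessian is diagonal and the stepsizes are tuned. Gradient descent then attains $O(1/T)$, as does AdaGrad-Norm without tuning (Ward et al., 2019).

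In this work, we show that Apollo does not, and we find the rate that it attains instead (§3). For fixed momentum, non-increasing stepsizes, small damping and $T\ge\mathrm{poly}(n)$, the best achievable worst-case rates are as follows.

| Function class | Gradient descent | Apollo, block size $n\ge2$ |
|---|---|---|
| Smooth and separable | $O(1/T)$ | $\Theta(n^{1/4}/\sqrt T)$ |
| Smooth | $O(1/T)$ | $\Theta(n^{3/8}/\sqrt T)$ |

Both rates are attained by stepsizes so small that the Hessian approximation never rises above its rectification threshold. In the worst case, therefore, the best of these tunings is one under which Apollo coincides with momentum gradient descent.

The lower bounds rest on a five-step cycle of gradients that enlarges the Hessian approximation and can be repeated indefinitely (§4). A group of identical coordinates amplifies the effect on a single coordinate, which produces the dependence on $n$.

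## 2 Backgrounds

This section fixes the problem classes and rewrites the Apollo update in the form that we analyze.

### 2.1 Noise-Free Nonconvex Optimization

Let $\mathcal F$ be the class of functions $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient and $f(\theta_0)-\inf f\le\Delta$. Let $\mathcal F_{\rm sep}$ be the subclass of functions $f(\theta)=\sum_jf_j(\theta_j)$. For a given tuning of Apollo and a class $\mathcal G$, the *worst-case rate* is
$$R_T(\mathcal G)=\frac1{L\Delta}\,\sup_{f\in\mathcal G}\ \min_{0\le t\le T}\|\nabla f(\theta_t)\|^2 .$$
The stepsizes $\eta_t>0$ may depend on $n,T,L,\Delta$, but they are fixed before $f$ is chosen.

### 2.2 The Apollo Update

We identify diagonal matrices with vectors and perform operations on vectors element-wise. A dot denotes the inner product and $\|\cdot\|$ the Euclidean norm. Put $g_t=\nabla f(\theta_t)$, $\gamma=1-\beta$ and $\gamma_t=\gamma/(1-\beta^{t+1})\in[\gamma,1]$. On one block, Algorithm 1 of Ma (2020) starts from $m_0=g_0$ and $B_0=0$, and iterates
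$$D_t=\max(|B_t|,\sigma),\qquad d_t=m_t/D_t,\qquad \theta_{t+1}=\theta_t-\eta_td_t,$$
$$y_t=m_{t+1}-m_t=\gamma_{t+1}(g_{t+1}-m_t),\qquad B_{t+1}=B_t-\frac{d_t\cdot y_t+B_t\cdot d_t^2}{(\|d_t\|_4+\epsilon)^4}\,d_t^2 .\tag{1}$$
Here $\beta\in[0,1)$, $\sigma>0$ and $\epsilon\ge0$. If $d_t=0$, then $B_t$ is left unchanged.

**Normalization.** Dividing $f$ by $L$ and $B$ by $\sigma$ reduces to the case $L=\sigma=1$. The stepsizes become $h_t=\eta_tL/\sigma$, the damping becomes $\sigma\epsilon/L$, and the gap becomes $\Delta/L$. We use this normalization from §4 on.

**The Update as a Projection.** Define
$$a_t=\frac{d_t^2}{\|d_t\|_4^2},\qquad p_t=-\frac{d_t\cdot y_t}{\|d_t\|_4^2},\qquad\omega_t=\Big(\frac{\|d_t\|_4}{\|d_t\|_4+\epsilon}\Big)^4 .$$
Then $\|a_t\|=1$ and
$$B_{t+1}=B_t+\omega_t(p_t-a_t\cdot B_t)\,a_t.\tag{2}$$
Thus $B_t$ moves toward the hyperplane $a_t\cdot B=p_t$. When the curvature varies, these hyperplanes need not have a common point, and successive projections can drift far from the origin.

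## 3 Sharp Rates for Apollo

### 3.1 Lower Bounds

**Theorem 1** (Lower bounds). *There is an absolute constant $C_0\ge6$, and for each $\beta\in[0,1)$ a constant $c>0$, with the following property. Let $n\ge2$ and*
$$\sigma\epsilon\le c\sqrt{L\Delta}\,/\,T^3.\tag{3}$$

*(a) If $T\ge n^6$ and $\eta_t/(t+1)$ is non-increasing, then $R_T(\mathcal F_{\rm sep})\ge c\,n^{1/4}/\sqrt T$.*

*(b) If $T\ge n^{C_0}$ and $\eta_t$ is non-increasing, then $R_T(\mathcal F)\ge c\,n^{3/8}/\sqrt T$.*

*(c) If $T\ge n^6$, and $\eta_{t+1}\le2\eta_t$ and $\eta_t\le\sigma T/L$ for all $t$, then*
$$R_T(\mathcal F_{\rm sep})\ge c\,\min\{n^{1/4},\sqrt{n/\log T}\}\,/\sqrt T.$$

The proof is in Appendix C. Part (a) covers linear warmup $\eta_t\propto t+1$ of any length, followed by any decay. Parts (a) and (b) place no upper limit on the stepsizes.

Condition (3) holds for $\epsilon=0$, and for any $\epsilon$ once the objective is scaled up enough. Some such condition is necessary, because a very large $\epsilon$ switches the Hessian update off.

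Coordinates with zero gradient play no role in (1). Hence, under the other hypotheses of (a),
$$R_T(\mathcal F_{\rm sep})\ge c'(\beta)\min\{n,T^{1/6}\}^{1/4}/\sqrt T\qquad\text{for all } n\ge2,\ T\ge64 .$$
In particular, no such tuning has a dimension-free $O(1/\sqrt T)$ guarantee.

Theorem 1 does not contradict Theorem 3 of Ma (2020). That theorem assumes a bound on $D_t$, and our construction works by making $D_t$ grow.

### 3.2 Matching Upper Bounds

**Theorem 2** (Upper bounds). *Let $\epsilon\ge0$ be arbitrary.*

*(a) Let $\beta\in[0,1)$ and $T\ge n$. Put $\psi=n^{1/4}$ for $\mathcal G=\mathcal F_{\rm sep}$ and $\psi=n^{3/8}$ for $\mathcal G=\mathcal F$. The constant stepsize $\eta=\gamma\sigma/(8L\psi\sqrt T)$ keeps $D_t=\sigma$ for all $t\le T$, and gives $R_T(\mathcal G)\le19\psi/(\gamma\sqrt T)$.*

*(b) If $\beta=0$ and $h_t=\eta_tL/\sigma\le1$ for all $t$, then*
$$R_T(\mathcal F)\le2\Bigg(\sum_{t<T}\frac{h_t}{\max\{1,(n\sum_{s<t}h_s^2)^{1/2}\}}\Bigg)^{-1}.$$

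Part (a) matches Theorem 1(a) and (b) for every fixed $\beta$. Part (b) settles two further cases. The proofs are in Appendix D.

**Corollary 3.** *Let $\beta=0$, $\epsilon=0$ and $n\ge2$.*

*(i) Consider the schedule $\eta_t=\eta/\sqrt{t+1}$ analyzed by Ma (2020), with $\eta\le\sigma/L$. For all sufficiently large $T$, both $R_T(\mathcal F)$ and $R_T(\mathcal F_{\rm sep})$ are within absolute constant factors of $\sqrt{n\log T/T}$.*

*(ii) The bound in Theorem 1(c) is attained, up to an absolute constant, by a schedule satisfying its hypotheses.*

The gain of $\sqrt{\log T}$ in (ii) comes from exponential warmup. So the restrictions on the schedule in Theorem 1(a) and (b) cannot simply be dropped.

**Parameter-Wise Blocks.** On a separable function the blocks evolve independently. Theorems 1(a) and 2(a) therefore hold on $\mathcal F_{\rm sep}$ for any partition, with $n$ the size of the largest block. If every block is a single coordinate, take $\beta=0$ and $h_t=1$. In normalized units, (2) gives $|B_t|\le1$, so the method is gradient descent and $R_T\le2/T$. Passing from the full secant condition to blocks of size two already changes the exponent of $T$.

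## 4 Constructing the Hard Functions

The matrices $B_t$ depend only on the sequence $m_t$. We first design this sequence and afterwards fit a function to it. We write $X\lesssim Y$ or $X=O(Y)$ when $|X|\le CY$, and $X\asymp Y$ when both $X\lesssim Y$ and $Y\lesssim X$. The constant $C$ is absolute, except in Appendix C, where it may depend on $\beta$.

### 4.1 From States to Functions

A *state* is a pair $(B,d)$ with $d\ge0$ and $d\ne0$. Its momentum is $m=\max(|B|,1)\,d$. We call $(B,d)\to(B',d')$ a *step* if, for some real $s$,
$$B'=B+s\,d^2,\qquad d\cdot m'=d\cdot m-B\cdot d^2-s(\|d\|_4+\epsilon)^4.\tag{4}$$
This is exactly the update of $B$ in (1). We may choose $s$ and the direction of $d'$, and then (4) determines the length of $d'$. A state is *at rest* if $B\cdot d^2=0$. Such a state can step to itself.

**Lemma 4** (Realization). *Let $(B_t,d_t)_{0\le t\le T}$ be a sequence of steps with $B_0=0$. Suppose that the coordinates form at most three groups, each consisting of identical coordinates. Suppose also that*
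$$\|y_t\|\le\frac\gamma{200}\min\{h_t\|d_t\|,\ h_{t+1}\|d_{t+1}\|,\ \|m_t\|\}\qquad(t<T).\tag{5}$$
*Then Apollo follows these states on some $f$ with $1$-Lipschitz gradient, with $\|\nabla f(\theta_t)\|\ge\|m_t\|/2$ and*
$$f(\theta_0)-\inf f\lesssim\max_t\|m_t\|^2+\sum_{t<T}\min\{h_t\,m_t\cdot d_t,\ \|m_t\|^2\}.\tag{6}$$
*If (5) holds for each coordinate separately, then $f$ can be chosen separable.*

The proof is in Appendix A. We call the $t$-th summand in (6) the *cost* of step $t$. Our goal is to keep $\|m_t\|$ large at a small total cost.

### 4.2 A Cycle That Enlarges the Hessian Approximation

Take one distinguished coordinate, with index 1, and $\nu^2\ge1$ identical coordinates, represented by index 2. In the following formulas, subscripts denote coordinates. Define
$$x=B_1,\quad z=\nu B_2,\quad u=d_1,\quad v=\sqrt\nu\,d_2,\quad U=\max(|x|,1),\quad V=\max(|z|,\nu),\quad r=u^2/v^2 .$$
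Direct substitution gives
$$\|d\|_4^4=u^4+v^4,\qquad B\cdot d^2=xu^2+zv^2,\qquad d\cdot m'=uU'u'+vV'v',\qquad\|m\|^2=U^2u^2+V^2v^2/\nu .$$
A step moves $(x,z)$ parallel to $(r,1)$.

Fix an amplitude $A>0$. For $b\ge0$, let $\mathsf S(b)$ be the rest state with
$$x=b,\qquad z=-2b,\qquad r=2,\qquad v=v(b):=A/\max(\sqrt\nu,b).$$
The state $\mathsf S(0)$ has $B=0$. At $\mathsf S(b)$ we have $U\le V\le2\nu U$ and
$$\|m\|\asymp A,\qquad m\cdot d\lesssim A^2\varphi(b),\qquad\text{where }\varphi(b):=\frac{\nu+b}{\nu+b^2}.\tag{7}$$
Increasing $b$ thus lowers the cost while preserving the size of the gradient.

The rectifier has corners at $b=1$ and $b=\nu/2$, so we distinguish three cases.

| Case | Condition | $J(b)$ |
|---|---|---|
| I | $\nu\ge4$ and $b\le1-\nu^{-2}$ | $1/\nu$ |
| II | $\nu\ge4$, $b\ge1+\nu^{-2}$ and $\lvert2b/\nu-1\rvert\ge\nu^{-2}$ | $b/\nu^2$ |
| III | otherwise | $\max(1,b)$ |

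**Lemma 5** (Five-step cycle). *There is an absolute constant $c_0>0$ with the following property. Let $0<q\le c_0\max(1,b)/\nu^3$ and $\epsilon\le c_0v(b)/\nu^2$. Then five steps lead from $\mathsf S(b)$ to a state $\mathsf S(b')$, where $b'$ does not depend on $A$ or $\epsilon$ and*
$$b'-b\asymp q^2/J(b).$$
*During these steps $U,V,u,v$ stay within a factor $2$ of their initial values, and $|y_j|\lesssim q\,d_j$ for every coordinate $j$. If we require only $\|y\|\lesssim q\|d\|$, the same holds with $J(b)=\nu^{-3/2}$ in Case I.*

The proof is in Appendix B.

Case I explains the two exponents. With a constant stepsize $h$, we can take $q$ proportional to $h$ and $\nu\asymp\sqrt n$. The matrix reaches the threshold once $Th^2$ is of order $n^{-1/2}$ for separable functions, or $n^{-3/4}$ for general ones. The largest stepsizes that avoid this are those of Theorem 2(a). Appendix C shows that larger stepsizes gain nothing, because $b$ grows in response.

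## 5 Related Work

**Unbounded Hessian Approximations.** The closest results concern methods whose model Hessians may grow like $t^p$ with $p<1$. Leconte and Orban (2023), Diouane et al. (2024) and Rahbarnia et al. (2026) obtain complexity bounds of order $\delta^{-2/(1-p)}$ for reaching gradient norm $\delta$, together with matching examples. The matrices in those examples are prescribed, and Leconte and Orban note that the growth of actual quasi-Newton approximations remains to be established. Our exponent of $T$ corresponds to $p=1/2$. Here the matrices are generated by the algorithm's own update, the bounds cover whole families of schedules, and the dependence on dimension is sharp.

**Diagonal Secant Methods.** The update (2) with $\omega_t=1$ is due to Zhu et al. (1999). The norm estimate behind Theorem 2(b) is the usual projection argument for least-change updates (Broyden et al., 1973). Li and Yuan (2026) prove tracking guarantees for clipped coordinate-wise secant updates, and identify obstructions for two other diagonal fits. We know of no earlier lower bound for Apollo on these classes beyond the general $\Omega(1/T)$ bound in high dimension (Carmon et al., 2020).

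**Interpolation.** Fitting a function to a prescribed slow trajectory is the technique of Cartis et al. (2010) and Drori and Shamir (2020). Appendix A uses the convex-envelope formula of Azagra et al. (2018).

## 6 Conclusion and Extensions

We have found the optimally tuned noise-free rate of Apollo, up to constants depending on $\beta$, under the hypotheses of Theorem 1. It is slower than the rate of gradient descent by a factor $n^{1/4}\sqrt T$ on separable functions and $n^{3/8}\sqrt T$ on general ones.

**Rectifying from Above.** The obstruction disappears if $D_t$ is also capped at $C\sigma$. With $\beta=0$ and $\eta_t=\sigma/L$, the descent inequality in Appendix D then gives $R_T\le2C/T$.

**Remaining Regimes.** Our hard functions are not required to be convex, and they depend on $T$ and on the tuning. We do not cover momentum that tends to one with $T$, or stepsizes chosen from the observed gradients. The sharp rate for blocks that are large compared with $T$ remains open.

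## References

- D. Azagra, E. Le Gruyer and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018.
- C. Broyden, J. Dennis and J. Moré. On the local and superlinear convergence of quasi-Newton methods. *J. Inst. Math. Appl.*, 1973.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- C. Cartis, N. Gould and Ph. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, 2010.
- J. Dennis and H. Wolkowicz. Sizing and least-change secant methods. *SIAM J. Numer. Anal.*, 1993.
- Y. Diouane, M. Habiboullah and D. Orban. Complexity of trust-region methods in the presence of unbounded Hessian approximations. Preprint, 2024.
- Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
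- G. Leconte and D. Orban. Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization. arXiv:2312.15151, 2023.
- X. Li and Y. Yuan. Error bounds for diagonal metric updates from secant information. arXiv:2612.36227, 2026.
- X. Ma. Apollo: An adaptive parameter-wise diagonal quasi-Newton method for nonconvex stochastic optimization. arXiv:2009.13586, 2020.
- F. Rahbarnia, D. Monnet and D. Orban. A modified quasi-Newton method for unconstrained optimization with nonpositive curvature detection and structured complexity. arXiv:2611.25133, 2026.
- R. Ward, X. Wu and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *ICML*, 2019.
- M. Zhu, J. Nazareth and H. Wolkowicz. The quasi-Cauchy relation and diagonal updating. *SIAM J. Optim.*, 1999.

## Appendix A: Realizing a Sequence of States

**Proof of Lemma 4.** Put $\ell_t=h_td_t$ and $\theta_{t+1}=\theta_t-\ell_t$. The gradients that produce the prescribed momenta are $g_0=m_0$ and
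$$g_{t+1}=m_t+y_t/\gamma_{t+1}=m_{t+1}+(1/\gamma_{t+1}-1)y_t .$$
By (5),
$$\|g_t-m_t\|\le\min\{\|\ell_t\|/200,\ \|m_t\|/199\},\qquad\|g_{t+1}-g_t\|\le\|\ell_t\|/100 .$$
Define target values by $F_0=0$ and $F_{t+1}=F_t-\Delta_t$, where
$$\Delta_t=m_t\cdot\ell_t-\|\ell_t\|^2/200\le\min\{h_t\,m_t\cdot d_t,\ 50\|m_t\|^2\}.$$
Then $|\Delta_t-g_t\cdot\ell_t|\le\|\ell_t\|^2/100$.

Each group of coordinates moves monotonically along a line. Hence the path between $\theta_i$ and $\theta_j$ has length at most $\sqrt3\varrho$, where $\varrho=\|\theta_i-\theta_j\|$. Summing along the path gives, for all $i,j$,
$$\|g_i-g_j\|\le0.02\varrho,\qquad|F_i-F_j-g_j\cdot(\theta_i-\theta_j)|\le0.06\varrho^2 .$$

Let $Q_i^\pm(\theta)=F_i+g_i\cdot(\theta-\theta_i)\pm\frac12\|\theta-\theta_i\|^2$. With $w=\|\theta-\theta_i\|+\|\theta-\theta_j\|\ge\varrho$, the last display yields
$$Q_i^+(\theta)-Q_j^-(\theta)\ge w^2/4-0.08w^2\ge0 .$$

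Let $\Phi$ be the convex envelope of $\min_iQ_i^++\frac12\|\cdot\|^2$, and put $f=\Phi-\frac12\|\cdot\|^2$. The conjugate of $\Phi$ is a maximum of $\frac12$-strongly convex functions. So $\Phi$ is convex with $2$-Lipschitz gradient, and $\nabla f$ is $1$-Lipschitz.

The function $Q_j^-+\frac12\|\cdot\|^2$ is affine, so it lies below $\Phi$. Thus $Q_j^-\le f\le Q_j^+$, which gives $f(\theta_j)=F_j$ and $\nabla f(\theta_j)=g_j$. By induction, Apollo follows the prescribed states.

Finally, let $F_*=\min_i\inf Q_i^+=\min_i(F_i-\|g_i\|^2/2)$. The convex function $F_*+\frac12\|\cdot\|^2$ also lies below $\Phi$, so $f\ge F_*$. Therefore
$$f(\theta_0)-\inf f\le\max_t\Big(\sum_{s<t}\Delta_s+\|m_t\|^2\Big),\tag{8}$$
which implies (6).

For the separable statement, apply this argument to each coordinate and add the resulting functions. Since there are at most three groups, $\sum_j\max_tm_{t,j}^2\le3\max_t\|m_t\|^2$, and (6) follows again. ∎

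## Appendix B: The Five-Step Cycle

For a state with direction $d$, write $\chi=(1+\epsilon/\|d\|_4)^4-1$.

### B.1 Rescaling a Rest State

**Lemma 6.** *Let $(B,d)$ be at rest, and let $|\delta|$ and $\epsilon/\|d\|_4$ be below a small absolute constant. Then two steps lead to $(B,(1+\delta)d)$. The intermediate state is $(B+sd^2,\lambda d)$, with $|s|\,\|d\|_4^4\lesssim|\delta|\,m\cdot d$ and $|\lambda-1|\lesssim|\delta|$.*

*Proof.* Put $p=s\|d\|_4^4$, $W=m\cdot d$ and $W_1=\max(|B+sd^2|,1)\cdot d^2$. Then $|W_1-W|\le|p|$. Step to $B+sd^2$ and back to $B$, keeping the direction of $d$. Let $\chi_0,\chi_1$ be the values of $\chi$ before the two steps. By (4), $\lambda=(W-p(1+\chi_0))/W_1$, and the final multiple of $d$ is
$$\lambda\,\frac{W_1+p\chi_1}{W}=\Big(1-\frac{p(1+\chi_0)}W\Big)\Big(1+\frac{p\chi_1}{W_1}\Big).$$
For $|p|\le W/4$ this is continuous in $p$ and equals $1-(p/W)(1+O(\epsilon/\|d\|_4))$. It therefore takes the value $1+\delta$ at some $|p|\le2|\delta|W$. ∎

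### B.2 Proof of Lemma 5

A *move* $(s,r')$ is the step that replaces $(x,z)$ by $(x',z')=(x+sr,z+s)$ and $r$ by $r'$. Equation (4) becomes
$$\frac{v'}v=\frac{rU+V-(rx+z)-s(1+r^2)(1+\chi)}{\sqrt{rr'}\,U'+V'}.\tag{9}$$
Let $\rho_1=U'u'/(Uu)-1$ and $\rho_2=V'v'/(Vv)-1$ be the relative changes of the two momenta. Then (9) is equivalent to
$$rU\rho_1+V\rho_2=-(rx'+z')-s(1+r^2)\chi .\tag{10}$$

From now on, $U$ and $V$ denote their values at $\mathsf S(b)$. The requirement $|y_j|\lesssim qd_j$ reads
$$\rho_1=O(q/U),\qquad\rho_2=O(\nu q/V).\tag{11}$$
Suppose that at both ends of a move, $|x-b|\le S$, $|z+2b|\le S$ and $|r-2|\le\vartheta$, where $S/U$ and $\vartheta$ are small. Subtracting the denominator of (9) from its numerator gives
$$\frac{v'}v=1+O\Big(\frac{S+\vartheta U}V\Big),\qquad\rho_1=O\Big(\frac SU+\vartheta\Big),\qquad\rho_2=O\Big(\frac{S+\vartheta U}V\Big).\tag{12}$$

In each case below, two or three moves lead to $x=b'$, $z=-2b'$, $r=2$, which is a rest state. Lemma 6 then corrects $v$ to $v(b')$. A correction by a factor $1+\delta$ temporarily shifts $x$ and $z$ by $O(|\delta|V)$, and it has
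$$\rho_1=O(|\delta|V/U),\qquad\rho_2=O(|\delta|).\tag{13}$$
If only four steps are used, we add a step at rest. All relative changes will be $O(c_0)$, which gives the factor $2$ in the lemma.

**Cases I and III.** Perform the moves $(s,2-\vartheta)$ and $(-5s/(5-2\vartheta),2)$. Substitution shows that they end at $x=b'$, $z=-2b'$, with
$$b'=b+\frac{s\vartheta}{5-2\vartheta}.$$

In Case III take $s=q$ and $\vartheta=q/U$, so that $b'-b\asymp q^2/U$. By (12), these moves satisfy (11) and change $v$ by a factor $1+O(q/V)$. Also $v(b')/v(b)=1+O(q^2/U^2)=1+O(q/V)$. The correction thus has $\delta=O(q/V)$, and (13) gives (11).

In Case I we have $U=1$ and $V=\nu$. Take $s=\nu q$ and $\vartheta=q$, so that $b'-b\asymp\nu q^2$. By (12), $v$ changes by a factor $1+O(q)$. Since $v(b')=v(b)$, the correction has $\delta=O(q)$. Throughout the cycle, $x$ and $z$ move by $O(\nu q)=O(c_0\nu^{-2})$, so both rectifiers remain constant. Hence $\rho_1=O(\vartheta+q)$ and $\rho_2=O(q)$, which is (11).

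For the last assertion of the lemma, take $\vartheta=\sqrt\nu\,q$ instead. Then $b'-b\asymp\nu^{3/2}q^2$, and the only estimate that changes is $\rho_1=O(\sqrt\nu\,q)$. Since $\|d\|\ge\sqrt\nu\,v$, we still have $\|y\|\lesssim q\|d\|$.

**Case II.** Here $U=b$. Put
$$\xi=\nu q/b\le c_0\nu^{-2},\qquad\zeta=2b/V\in(0,1].$$
Let $k=4$ if $2b<\nu$, and $k=5$ otherwise. Perform the three moves $(s_i,r_{i+1})$, $i=0,1,2$, where $r_i=2(1+\vartheta_i)$ and
$$s_0=2b\xi,\qquad s_1=-4(1+\zeta)b\xi,\qquad\vartheta_0=\vartheta_3=0,\qquad\vartheta_1=2(5\zeta-k)\xi,\qquad\vartheta_2=2k\xi .$$
Choose $s_2$ so that $\sum_is_i(2r_i+1)=0$. This restores $2x+z=0$, and it gives $s_2=2(1+2\zeta)b\xi+O(b\xi^2)$.

On the line $2x+z=0$ we have $x=(x-2z)/5$. Therefore
$$b'-b=\frac15\sum_is_i(r_i-2)=\frac{8b}5\big[k(3+4\zeta)-10\zeta(1+\zeta)\big]\xi^2+O(b\xi^3).$$
The bracket is at least $12+6\zeta-10\zeta^2\ge8$. Hence $b'-b\asymp b\xi^2=\nu^2q^2/b$.

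It remains to check (11). The moves shift $x$ and $z$ by $O(b\xi)$, so no corner of the rectifier is crossed. After $i$ moves,
$$z_i=-b(2-w_i),\qquad x_i=b(1+2w_i)+O(b\xi^2),$$
where $w_0=0$, $w_1=2\xi$, $w_2=-2(1+2\zeta)\xi$ and $w_3=O(\xi^2)$.

Let $\mu_i$ be the change since the start in the logarithm of the ratio of the second momentum to the first. This ratio is proportional to $\max(|z|,\nu)/(x\sqrt r)$. So $\mu_i=-(kw_i+\vartheta_i)/2+O(\xi^2)$, and up to $O(\xi^2)$,
$$(\mu_0,\mu_1,\mu_2,\mu_3)=(0,\ -5\zeta\xi,\ 2k\zeta\xi,\ 0).$$

By (12), $\rho_1$ and $\rho_2$ are $O(\xi)$. For move $i$, the definition of $\mu_i$ and equation (10) divided by $V$ give
$$\rho_2-\rho_1=\mu_{i+1}-\mu_i+O(\xi^2),\qquad\zeta\rho_1+\rho_2=-\zeta\big(\vartheta_i+\tfrac52w_{i+1}\big)+O(\xi^2+\xi\chi).$$
The leading terms on the two right-hand sides agree. For $i=0,1,2$ they equal $-5\zeta\xi$, $(2k+5)\zeta\xi$ and $-2k\zeta\xi$, respectively.

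Since $\xi$ and $\chi$ are $O(\nu^{-2})$, we have $\xi^2+\xi\chi\lesssim q/(\nu b)\lesssim q/V$. Subtracting the two equations yields $\rho_1=O(q/V)$. It follows that $\rho_2=O(\zeta\xi+q/V)=O(\nu q/V)$, which proves (11) for the three moves.

The first momentum equals $\sqrt2\,xv$ both before and after these moves, and it changes by a factor $1+O(q/V)$. Moreover, $b'/b$ and $v(b')/v(b)$ are $1+O(\xi^2)$. The correction therefore has $\delta=O(q/V)$, and (13) completes the proof. ∎

## Appendix C: Proof of the Lower Bounds

### C.1 The Common Construction

**Very Large Stepsizes.** Suppose in part (a) or (b) that $h_0\ge400\sqrt T$. Use a single coordinate with the constant state $B=0$, $d=\sqrt\Delta$. Then $\Delta_0\le-400T\Delta$ and $\Delta_t\le50\Delta$. By (8), the resulting function belongs to $\mathcal F_{\rm sep}$, so $R_T\ge1/4$ and we are done. In all three parts we may thus assume
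$$H:=\max_{t\le T+5}h_t\lesssim T^{3/2},\qquad h_{t+1}\le2h_t .$$

**The Sequence of Cycles.** For parts (a) and (c), take $\nu=\sqrt{n-1}$. Start at $b_0=0$ and run $K=\lceil T/5\rceil$ cycles. Cycle $k$ occupies steps $5k,\dots,5k+4$, leads from $\mathsf S(b_k)$ to $\mathsf S(b_{k+1})$, and uses
$$q_k=\kappa\min\{h_{5k+5},\ U_k/\nu^3\},\qquad U_k=\max(1,b_k).$$
Here $\kappa\le c_0$ is a small constant depending only on $\beta$.

For $5k\le t\le5k+5$ we have $h_t\ge h_{5k+5}/32$. Every entry of $D$ during the cycle is at least a constant times $U_k/\nu$. So Lemma 5 gives (5) in each coordinate when $\kappa$ is small enough.

Call cycle $k$ *capped* if $U_k/\nu^3<h_{5k+5}$, and let $M$ be the number of capped cycles. A capped cycle starts with $b_k<\nu^3H$. Its gain $b_{k+1}-b_k$ is of order $\nu^{-5}$ in Case I, $U_k\nu^{-4}$ in Case II, and $U_k\nu^{-6}$ in Case III. For $\nu\ge4$, Case III consists of two intervals of relative width $O(\nu^{-2})$. Hence
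$$M\lesssim\nu^5\log(2+\nu H).\tag{14}$$
Since $T\ge\nu^{12}$, this gives $M\lesssim\sqrt{T/\nu}$.

**The Total Cost.** Every cycle costs $O(A^2)$. The stepsizes in cycle $k+1$ are at most $16h_{5k+5}$. If cycle $k$ is uncapped, (7) therefore bounds the cost of cycle $k+1$ by $O(A^2q_k\varphi(b_{k+1}))$. By Lemma 4, the gap of the resulting function is $O(A^2\Gamma)$, where
$$\Gamma=1+M+\sum_{k\text{ uncapped}}q_k\varphi(b_{k+1}).$$
The quantity $\Gamma$ does not depend on $A$. Choosing $A^2$ to be a small multiple of $\Delta/\Gamma$ gives
$$R_T(\mathcal F_{\rm sep})\gtrsim1/\Gamma.\tag{15}$$

**The Damping Condition.** Each summand of $\Gamma$ is $O(1)$, so $A\gtrsim\sqrt{\Delta/T}$. In all cases $b_{k+1}^2-b_k^2\lesssim\nu^2q_k^2$, so $b_k\lesssim\nu H\sqrt T\lesssim\nu T^2$. Thus $v(b_k)/\nu^2\gtrsim\sqrt\Delta/T^3$. Condition (3) therefore implies the hypothesis of Lemma 5 on $\epsilon$.

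### C.2 Separable Functions: Parts (a) and (c)

Let $P_k=\sum_{j\le k}q_j^2$. We sum $q_j^2\asymp J(b_j)(b_{j+1}-b_j)$ by cases.

- Case I contributes $O(1/\nu)$.
- Case II contributes $O(b_{k+1}^2/\nu^2)$.
- For $\nu\ge4$, the interval of Case III near $1$ contributes $O(\nu^{-2})$. The interval near $\nu/2$ contributes $O(1)$, and only when $b_{k+1}\gtrsim\nu$.
- For $\nu<4$, the whole sum is $O(1+b_{k+1}^2)$.

Therefore $\nu+b_{k+1}^2\gtrsim\nu+\nu^2P_k$, and so
$$\varphi(b_{k+1})\lesssim\frac1{1+\nu P_k}+\frac1{\sqrt{\nu+\nu^2P_k}}.\tag{16}$$
By the Cauchy–Schwarz inequality and comparison with an integral,
$$\sum_k\frac{q_k}{1+\nu P_k}\le\sqrt{\frac K\nu},\qquad\sum_k\frac{q_k}{\sqrt{\nu+\nu^2P_k}}\le\frac{\sqrt{K\log(1+\nu P_{K-1})}}\nu .$$
It follows that $\Gamma\lesssim\sqrt{T/\nu}+\sqrt{T\log T}/\nu$. With (15), this proves (c).

For (a), consider an uncapped $k>4M$. At least $k/4$ indices $j\in[k/2,k]$ are uncapped. Each has $q_j\ge q_k/2$, because $h_t/(t+1)$ is non-increasing. Hence $P_k\ge kq_k^2/16$. The second term of (16) then contributes $O(\sum_k1/(\nu\sqrt k))=O(\sqrt T/\nu)$ over these indices. The indices $k\le4M$ contribute $O(1+M)$ to $\Gamma$. Thus $\Gamma\lesssim\sqrt{T/\nu}$, which proves (a). ∎

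### C.3 General Functions: Part (b)

For $n<18$, part (b) follows from (a). Otherwise take $\nu=\sqrt{n-2}\ge4$, and keep the last coordinate idle with $B_n=d_n=0$. Use the cycles of §C.1, now with $J=\nu^{-3/2}$ in Case I. They satisfy (5) in norm, and the bounds on $M$ and $b_k$ are unchanged.

**When to Stop Enlarging $B$.** In Cases I and II, $\varphi(b)J(b)\lesssim\nu^{-3/2}$. In the sum of $\varphi(b_j)q_j^2$, the interval of Case III near $1$ contributes $O(\nu^{-2})$. The interval near $\nu/2$ contributes $O(1/\nu)$, and only when $b\gtrsim\nu$. Hence
$$\sum_{j\le k}\varphi(b_j)q_j^2\lesssim\nu^{-3/2}U_{k+1}.\tag{17}$$

Put $\Gamma_*=\sqrt T\,\nu^{-3/4}$. Stop after the first cycle $k$ for which the sum of $\varphi(b_j)q_j$ over uncapped $j\le k$ reaches $\Gamma_*$. If there is no such cycle, continue until time $T$. In either case the cycles cost $O(A^2(\Gamma_*+M))$.

Suppose that we stop, and put $t_*=5k+5$ and $b=b_{k+1}$. Every uncapped $j\le k$ has $q_j\ge\kappa h_{t_*}$. So (17) gives $h_{t_*}\Gamma_*\lesssim\nu^{-3/2}\max(1,b)$. Consequently, if we can reach a rest state with
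$$\|m\|\asymp A,\qquad m\cdot d\lesssim A^2/\max(1,b),\tag{18}$$
then staying there until time $T$ costs $O(A^2T\nu^{-3/2}/\Gamma_*)=O(A^2\Gamma_*)$.

If $b\le1$ or $b\ge\nu$, the state $\mathsf S(b)$ already satisfies (18). For $1<b<\nu$ we use the idle coordinate.

**Reaching a Cheap Rest State.** We pass through a sequence of rest states, all scaled to have the same $\|m\|$ as $\mathsf S(b)$. Consecutive states differ by a small increment $\tau>0$. There are two stages.

1. Keep $B$ fixed and take $(u,v,d_n)$ proportional to $(\sqrt2,1,w)$. Increase $w$ from $0$ to $2\sqrt b$ in increments $\tau$. These states are at rest because $B_n=0$.

2. Keep $u^2/d_n^2=1/(2b)$, and write $\bar r=v^2/d_n^2$, which starts at $1/(4b)$. An increment subtracts $\tau\,(1/(2b),\bar r,1)$ from $(x,z,B_n)$, which changes $B$ by a multiple of $d^2$. We then set $\bar r=N/|z|$, where $N=x/(2b)+B_n$, so that the new state is at rest. The quantity $N$ starts at $1/2$ and decreases by $\tau(1+1/(4b^2))$ at each increment. Stop when $N=1/(2\nu)$.

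The increments in stage 2 sum to at most $1/2$. Throughout that stage,
$$b-\tfrac14\le x\le b,\qquad2b\le|z|\le2b+\tfrac18,\qquad|B_n|\le\tfrac12,\qquad\frac1{5\nu b}\le\bar r\le\frac1{4b}.$$
At its end, $U\asymp b$ and $V\bar r\lesssim1/b$. Therefore
$$m\cdot d=d_n^2\Big(\frac U{2b}+V\bar r+1\Big)\lesssim d_n^2,\qquad\|m\|^2\ge\frac{U^2d_n^2}{2b}\gtrsim b\,d_n^2 ,$$
which gives (18).

Each increment can be carried out in three steps. Let $(B,d)$ and $(B',d')$ be consecutive states of the sequence. In both stages $1\le D\le n$, and in stage 2 we have $\bar r\ge1/(5\nu^2)$. Hence $\|B'-B\|_\infty\lesssim\tau$, and both $\|d'-d\|$ and $\|m'-m\|$ are at most $n^{O(1)}\tau\|d\|$.

The first step goes to $(B',\lambda d')$. In (4) we have $B\cdot d^2=0$, $d\cdot m\ge\|d\|^2$ and $|s|\,\|d\|_4^4\lesssim\tau\|d\|^2$. So $|\lambda-1|\le n^{O(1)}\tau$. Lemma 6 removes the factor $\lambda$ in two more steps. Its hypothesis on $\epsilon$ follows from (3), since $\|d\|_4\gtrsim A/n$ and $A$ will be chosen with $A\gtrsim\sqrt{\Delta/T}$.

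Thus there is an absolute constant $C_1$ such that, for $\tau\le n^{-C_1}$, all three steps satisfy $\|y\|\le n^{C_1}\tau\|d\|$ and change $\|d\|$ and $\|m\|$ by at most a factor $2$.

For the triple starting at time $t$, choose $\tau=\kappa n^{-C_1}\min(h_{t+3},1)$, shortened if necessary at the end of a stage. Then (5) holds for small $\kappa$. Unless $\tau$ was shortened, the next triple costs $O(A^2\min(h_{t+3},1))=O(A^2n^{C_1}\tau)$. Every triple costs $O(A^2)$, and the increments sum to at most $2\sqrt b+1/2\le n$. The transition therefore costs $O(A^2n^{C_1+1})$, whether or not it finishes before time $T$.

**Conclusion.** The total cost is $O(A^2(\Gamma_*+M+n^{C_1+1}))$. This is $O(A^2\Gamma_*)$ when $T\ge n^{C_0}$ and $C_0$ is a sufficiently large absolute constant. Choose $A^2$ to be a small multiple of $\Delta/\Gamma_*$. The damping condition holds as in §C.1, and Lemma 4 gives $R_T(\mathcal F)\gtrsim1/\Gamma_*\asymp n^{3/8}/\sqrt T$. ∎

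## Appendix D: Proof of the Upper Bounds

**Proof of Theorem 2(a).** Put $E=1/(4\psi\sqrt T)\le1/4$, so that $h=\gamma E/2$. We prove by induction on $t\le T$ that $D_t=1$ and $\|g_t-m_t\|\le(E-h)\|m_t\|$. Both hold at $t=0$. If some $m_t$ vanishes, then $g_t=0$ and the iterates stay at a stationary point, so assume that this does not happen.

Given the claims up to time $t$, smoothness yields $\|g_{t+1}-m_t\|\le E\|m_t\|$. Hence $\|y_t\|\le\gamma_{t+1}E\|m_t\|$, and
$$\frac{\|g_{t+1}-m_{t+1}\|}{\|m_{t+1}\|}\le\frac{(1-\gamma_{t+1})E}{1-\gamma_{t+1}E}\le\frac{(1-\gamma)E}{1-\gamma E}\le E-h .$$
For separable $f$, the same argument applies to each coordinate and gives $|y_{t,j}|\le E|m_{t,j}|$.

In both classes it follows that $\|y_s\|_4/\|m_s\|_4\le E\psi^2/\sqrt n\le1$ for $s\le t$. Here we use $\|y\|_4\le\|y\|$ and $\|m\|\le n^{1/4}\|m\|_4$ in the general case. Consequently, for $s\le t$ (and $s\ge1$ in the second bound),
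$$|p_s|\le E\sqrt n,\qquad\|a_s-a_{s-1}\|\le6E\psi^2/\sqrt n .$$

Define $\pi_0=0$, $\pi_{s+1}=(1-\omega_s)\pi_s+\omega_sp_s$ and $Z_{s+1}=B_{s+1}-\pi_{s+1}a_s$. Then $|\pi_s|\le E\sqrt n$ and $Z_1=0$. Equation (2) gives
$$Z_{s+1}=(I-\omega_sa_sa_s^\top)\big(Z_s+\pi_s(a_{s-1}-a_s)\big).$$
The matrix on the right has norm at most one. Therefore
$$\|B_{t+1}\|\le E\sqrt n+6TE^2\psi^2\le\tfrac14+\tfrac38<1,$$
which closes the induction.

Smoothness now gives $f(\theta_{t+1})\le f(\theta_t)-h(1-E-h/2)\|m_t\|^2$, while $\|g_t\|\le(1+E)\|m_t\|$. Summing over $t<T$ yields $R_T\le25/(11hT)\le19\psi/(\gamma\sqrt T)$. ∎

**Proof of Theorem 2(b).** For $\beta=0$ we have $\|y_t\|\le h_t\|d_t\|$, so $|p_t|\le h_t\sqrt n$. The projection of $B_t$ onto the hyperplane $a_t\cdot B=p_t$ has squared norm at most $\|B_t\|^2+p_t^2$. By convexity, so does $B_{t+1}$. Thus $\|B_t\|^2\le n\sum_{s<t}h_s^2$. Since $h_t\le1\le D_t$, smoothness gives
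$$f(\theta_{t+1})\le f(\theta_t)-\frac{h_t}2\,g_t\cdot\frac{g_t}{D_t}\le f(\theta_t)-\frac{h_t\|g_t\|^2}{2\|D_t\|_\infty}.$$
Summing over $t<T$ proves the claim. ∎

**Proof of Corollary 3.** For (i), write $h_t=h/\sqrt{t+1}$ with $h\le1$. Theorem 2(b) gives $R_T(\mathcal F)\lesssim\sqrt{n\log T/T}$ for large $T$.

In the construction of §C.1, the bound (14) on $M$ is now independent of $T$. All sufficiently late cycles are uncapped, with $q_k\asymp h/\sqrt k$ and $P_k\asymp h^2\log k$. By (16), $\Gamma\lesssim\sqrt T/(\nu\sqrt{\log T})$ for large $T$. Now (15) gives the matching lower bound on $\mathcal F_{\rm sep}\subset\mathcal F$.

For (ii), the term $n^{1/4}$ is attained by Theorem 2(a). For the other term, take $h_t=\min\{1,T^{(t/T-1)/2}\}$, which satisfies the hypotheses of Theorem 1(c). For $t\le T$,
$$\sum_{s<t}h_s^2\le h_t^2\,T/\log T .$$
For $t\ge T/2$ we also have $h_t\ge T^{-1/4}\ge\sqrt{\log T/T}$. Each summand in Theorem 2(b) with $t\ge T/2$ is therefore at least $\sqrt{\log T/(nT)}$. Hence $R_T(\mathcal F)\lesssim\sqrt{n/(T\log T)}$. ∎
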